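# A short proof that dual dynamic programming with cutting planes is exact for binary states

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cen (2012) combined dual dynamic programming with integer cutting planes, and stated that the method solves multi-stage stochastic integer programs exactly when the states are binary and the costs follow a finite Markov chain. We give a short, self-contained proof. Almost surely, after finitely many iterations, the lower bound equals the optimal value and the computed policy is optimal. The argument consists of two pigeonhole lemmas and one backward induction. Two points of the printed algorithm are made precise: an integer decision is accepted only if it can be continued to the horizon, and an optimality cut generated in the last permitted cutting round is a deepest one. Examples show that the statement fails if either requirement is dropped.

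**Key-words:** stochastic integer programming, dual dynamic programming, Fenchel cuts, finite convergence.

## 1 Introduction

We work with the model of Cen [4]. Let $(\xi_t)_{0\le t\le T}$ be a Markov chain with finite state spaces $\Gamma_t$ and transition probabilities $p_t^{ij}=\mathbf P[\xi_{t+1}=j\mid \xi_t=i]$. The problem is

$$
\begin{aligned}
v^*:=\min\quad & \mathbb E\Big[\sum_{t=0}^{T-1}c_t(\xi_t)u_t+g(\xi_T,x_T)\Big]\\
\text{subject to}\quad & u_t\in\mathfrak U_t\cap\mathbb Z^n,\qquad x_{t+1}=x_t+A_tu_t,\\
& x_0=0,\qquad x_T\in\mathfrak X_T,
\end{aligned}\tag{1}
$$

where the decision $u_t$ is a function of $\xi_0,\dots,\xi_t$. The sets $\mathfrak U_t\subset\mathbb R^n$ and $\mathfrak X_T\subset\mathbb R^m$ are polytopes, and each $g(i,\cdot)$ is a real-valued convex function. A sequence of states and decisions that satisfies the constraints of (1) is an *admissible trajectory*.

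**Assumption 1.1.** *An admissible trajectory exists, and the states of every admissible trajectory belong to $\{0,1\}^m$.*

The algorithm of [4] is a variant of stochastic dual dynamic programming (SDDP) [10]. Its forward pass strengthens linear relaxations by cutting planes, and its backward pass solves only linear programs. Theorem 6.12 of [4] states that it is exact under Assumption 1.1. The argument there passes through convex hulls of feasible sets, a family of convexified Bellman functions, and a lifting of cuts along normal cones. It ends by observing that every fractional solution can be cut off. It does not address the termination of the cutting process or the effect of sampling.

The standard convergence proof for binary states is that of Zou, Ahmed and Sun [16] for their method SDDiP. Like the proof of Philpott and Guan [11] in the linear case, it first shows that only finitely many approximations can arise, and then that the policy at which they stabilize is optimal. It assumes a finite family of cuts and consistent tie-breaking. Qu, Yan and Kuo [12] give a recent proof on the same two-step pattern. Zhang and Sun [15] and Leclère [7] obtain iteration bounds. These analyses rely on backward cuts that are tight for the *integer* subproblem, exactly or up to a controlled error. The backward cuts of [4] are tight only for the current relaxation.

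Our proof uses no convexified Bellman function, no lifting construction, no finite family of cuts and no tie-breaking rule. In particular, we never show that the approximations stabilize. The main observation is that a deepest cut raises the objective of the relaxation to at least the integer optimal value on the whole convex hull of some set of integer decisions. There are only finitely many such sets. A backward induction on the decisions taken infinitely often then gives the theorem.

Several ingredients are borrowed. Restricting attention to what is visited infinitely often, under optimistic estimates, comes from real-time dynamic programming [1], whose link with SDDP is developed in [7]. That binary states are extreme points is the basis of [4, 6, 16]. Gradual convexification of two-stage problems is studied in [5, 9, 13]. Fenchel cuts and the study of their convergence are due to Boyd [2, 3], and we claim no novelty for the statement of Lemma 4.1.

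Section 2 fixes the notation and Section 3 states the algorithm. The two lemmas on cutting planes are in Section 4, and the theorem is in Section 5. Section 6, which the proof does not use, shows why the printed algorithm has to be made precise.

## 2 Feasible sets and dynamic programming principle

Let $X_t$ be the set of states $x_t$, and $Z_t$ the set of pairs $(x_t,u_t)$, that occur on admissible trajectories. These sets are finite and nonempty. The admissible trajectories are exactly those that start at $0$, follow the dynamics, and use a pair of $Z_t$ at each stage $t<T$.

Problem (1) is therefore a finite Markov decision problem. Its Bellman functions are given by $Q_T^i=g(i,\cdot)$ and, for $t<T$ and $x\in X_t$,

$$
Q_t^i(x)=\min_{u:\,(x,u)\in Z_t}\big\{c_t(i)u+R_t^i(x,u)\big\},\qquad
R_t^i(x,u):=\sum_j p_t^{ij}\,Q_{t+1}^j(x+A_tu).\tag{2}
$$

We have $v^*=\mathbb E[Q_0^{\xi_0}(0)]$. A triple $(t,x,i)$ with $x\in X_t$ and $i\in\Gamma_t$ is called a *node*. A policy is optimal if it attains the minimum in (2) at every node with $t<T$ that it reaches with positive probability.

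## 3 Algorithm

### 3.1 Subproblems

For $t<T$ the algorithm stores two kinds of cuts, and never deletes any.

- The *feasibility cuts* $\mathcal I_t$ are linear inequalities in $(x,u)$ that hold on $Z_t$.
- The *optimality cuts* $\mathcal O_t^i$ are affine functions of $(x,u)$. Their maximum is denoted by $\phi_t^i$.

Since $x_{t+1}=x+A_tu$, these are the forms (22) and (24) of [4].

Let $P_t$ be the polyhedron of pairs $(x_t,u_t)$ that extend, by the dynamics, to a real trajectory ending in $\mathfrak X_T$ and satisfying $u_s\in\mathfrak U_s$ and the cuts $\mathcal I_s$ for all $s\ge t$. The linear and integer subproblems, numbered (34) and (26) in [4], are

$$
L_t^i(x):=\min\{c_t(i)u+\phi_t^i(x,u):(x,u)\in P_t\},\tag{3}
$$

$$
V_t^i(x):=\min\{c_t(i)u+\phi_t^i(x,u):(x,u)\in Z_t\}.\tag{4}
$$

We set $L_T^i=g(i,\cdot)$. These symbols always refer to the cuts stored at the current moment, so $\phi$, $L$ and $V$ never decrease during a run.

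### 3.2 Generating cutting planes

Fix any norm $\|\cdot\|$ on $\mathbb R^{m+n}$, with dual norm $\|\cdot\|_*$, and put $\sigma_t(\lambda)=\max_{z\in Z_t}\lambda z$. A *Fenchel cut* at a point $\hat z\notin\operatorname{conv}Z_t$ is an inequality $\lambda z\le\sigma_t(\lambda)$ for which $\lambda$ attains

$$
\max_{\|\lambda\|_*=1}\{\lambda\hat z-\sigma_t(\lambda)\}=\operatorname{dist}(\hat z,\operatorname{conv}Z_t).\tag{5}
$$

This equality is the minimum norm duality theorem [8, Section 5.13].

A *deepest cut* at a point $\hat z\in\operatorname{conv}Z_t$ is an affine function $\ell$ that attains

$$
\max\{\ell(\hat z):\ell\le\phi_t^i\text{ on }Z_t\}
=\min\Big\{\sum_{z\in Z_t}\mu_z\phi_t^i(z):\ \mu\ge0,\ \sum_z\mu_z=1,\ \sum_z\mu_zz=\hat z\Big\}.\tag{6}
$$

These are dual linear programs. Both are feasible, so both optima are attained.

Let $N\ge1$ be the limit on the number of cutting rounds. We also allow $N=\infty$, provided that every call terminates.

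**Algorithm 1** (call at a node $(t,x,i)$). Perform at most $N$ rounds of the following steps.

1. Compute a minimizer $\hat u$ of (3), and set $\hat z=(x,\hat u)$.
2. If $\hat z\in Z_t$, return $\hat u$.
3. If $\hat z\notin\operatorname{conv}Z_t$, add a Fenchel cut at $\hat z$ to $\mathcal I_t$.
4. Otherwise, add to $\mathcal O_t^i$ any affine $\ell$ with $\ell\le\phi_t^i$ on $Z_t$, for instance a lifted Gomory cut. In round $N$, take a deepest cut at $\hat z$.

If no round has returned a decision, return a minimizer of (4).

### 3.3 Forward and backward passes

**Algorithm 2.** Fix $1\le M_b\le M_f$. Start with finite families of cuts such that each $\mathcal O_t^i$ is nonempty and $\phi_t^i\le R_t^i$ on $Z_t$. Cuts for the continuous relaxation of (1), which [4] uses, have this property. Then repeat the following iteration.

1. *Forward pass.* Simulate $M_f$ trajectories from $x_0=0$. At each stage $t<T$, obtain $u_t$ from Algorithm 1 at $(t,x_t,\xi_t)$, and then draw $\xi_{t+1}$.
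2. *Backward pass.* For $t=T-1,\dots,0$, select $M_b$ of these trajectories uniformly at random. For the state $y=x_{t+1}$ of each selected trajectory, and each $j\in\Gamma_{t+1}$, take an affine $h^j\le L_{t+1}^j$ with equality at $y$. For every $i\in\Gamma_t$, add to $\mathcal O_t^i$ the cut
$$
(x,u)\mapsto\sum_jp_t^{ij}\,h^j(x+A_tu).\tag{7}
$$
3. *Lower bound.* Compute $\underline v=\mathbb E[L_0^{\xi_0}(0)]$.

The function $h^j$ comes from any dual solution of (3), or from a subgradient of $g$ when $t+1=T$. Each draw uses fresh randomness. All other choices are arbitrary measurable functions of the past.

**Remark 3.1.** These are Algorithms 1 and 2 of [4], with two requirements added. Step 2 of Algorithm 1 tests $\hat z\in Z_t$ rather than $\hat u\in\mathbb Z^n$, and the optimality cut of round $N$ is deepest. The proof in [4] presumes that cutting always ends with an admissible integer solution of (3). On such runs neither requirement changes anything.

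We have also fixed two choices that [4] leaves open: the selection of the backward samples, and the points at which $g$ is linearized. If the initial cuts are exact for $g$ on $X_T$, the backward step at $t=T-1$ may be omitted.

**Lemma 3.2.** *Throughout the run, $L_t^i\le V_t^i\le Q_t^i$ on $X_t$ for all $t<T$. Algorithm 1 returns a minimizer of (4), and $L_t^i(x)=V_t^i(x)$ whenever it returns in step 2.*

*Proof.* Admissible trajectories satisfy all feasibility cuts, so $Z_t\subset P_t$. This gives $L\le V$ and both assertions on Algorithm 1. For $V\le Q$ it suffices that every cut of $\mathcal O_t^i$ be at most $R_t^i$ on $Z_t$, which we check in order of creation. It holds initially, and step 4 preserves it. It holds for (7) because $h^j\le L_{t+1}^j\le Q_{t+1}^j$ on $X_{t+1}$. $\square$

## 4 Integer cutting planes

The results of this section are deterministic.

### 4.1 Case when $\hat z\notin\operatorname{conv}Z_t$

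**Lemma 4.1.** *A run generates only finitely many Fenchel cuts.*

*Proof.* Fix $t$. Let the $k$-th Fenchel cut of stage $t$ have normal $\lambda_k$ and be generated at $z_k$. Write $z_k=w_k+\delta_ke_k$, where $w_k$ is a nearest point of $\operatorname{conv}Z_t$, $\delta_k>0$ and $\|e_k\|=1$. By (5),

$$
\delta_k=\lambda_kz_k-\sigma_t(\lambda_k)\le\lambda_k(z_k-w_k)\le\delta_k .
$$

Hence $\lambda_ke_k=1$, and $w_k$ lies in the face $F_k$ of $\operatorname{conv}Z_t$ on which the cut is tight.

Suppose that $k<l$ and $F_k=F_l$. The point $z_l$ satisfies the $k$-th cut and $w_l$ makes it tight, so $\lambda_ke_l\le0$. Therefore $\|e_k-e_l\|\ge\lambda_k(e_k-e_l)\ge1$. Since the unit sphere is compact, each of the finitely many faces occurs only finitely often. $\square$

### 4.2 Case when $\hat z\in\operatorname{conv}Z_t$

The next lemma is the only place where we use that the states are binary.

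**Lemma 4.2.** *Under Assumption 1.1, suppose that Algorithm 1 is called infinitely often at $(t,x,i)$, and that $V_t^i(x)\ge q$ at some moment. Then eventually $L_t^i(x)\ge q$.*

*Proof.* Consider the calls at this node that begin after that moment and after the last Fenchel cut. If one of them returns in step 2, we are done by Lemma 3.2. Otherwise each of them ends with a deepest cut $\ell$ at a minimizer $\hat z=(x,\hat u)$ of (3).

For such a cut, let $S\subset Z_t$ be the support of an optimal $\mu$ in (6). Then $\hat z\in\operatorname{conv}S$, and $\ell=\phi_t^i$ on $S$ by complementary slackness. A binary vector is not an average of other binary vectors, so every point of $S$ has state $x$ and is feasible for (4). Thus

$$
c_t(i)u+\ell(x,u)\ge q
$$

holds on $S$, and hence on $\operatorname{conv}S$. From then on, the objective of (3) is at least $q$ on $\operatorname{conv}S$.

Since $Z_t$ is finite, two calls produce the same $S$. In the later one, the minimizer $\hat z$ of (3) lies in $\operatorname{conv}S$, so $L_t^i(x)\ge q$. $\square$

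## 5 Exact solution for binary states

We can now prove Theorem 6.12 of [4], for the algorithm as specified in Section 3.

**Theorem 5.1.** *Let Assumption 1.1 hold, and run Algorithm 2 without an iteration limit. Almost surely, the following statements hold at the end of every sufficiently late iteration.*

1. *The lower bound is exact: $\underline v=v^*$.*
2. *Every decision of the forward pass attains the minimum in (2).*
3. *The policy that uses, at each node with $t<T$, the decision last returned there is defined wherever it is needed and is optimal for (1).*

*Proof.* A *move* is a node together with a decision returned there. Call a node or a move *recurrent* if it occurs in infinitely many forward passes. Almost surely, every initial node $(0,0,i)$ of positive probability is recurrent, and every recurrent move $(t,x,i,u)$, with $y=x+A_tu$, has two properties:

- (a) the node $(t+1,y,j)$ is recurrent whenever $p_t^{ij}>0$;
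- (b) the cut (7) of stage $t$ is built at $y$ infinitely often.

Indeed, given the past, each occurrence of the move is followed by $j$ with probability $p_t^{ij}$, and each iteration containing it selects $y$ with probability at least $1/M_f$. There are finitely many moves, so it suffices to apply the conditional Borel–Cantelli lemma [14, Section 12.15]: adapted events almost surely occur infinitely often where the sum of their conditional probabilities diverges. Fix a run with these properties.

We show by backward induction on $t$ that at every recurrent node $(t,x,i)$, eventually $L_t^i(x)=Q_t^i(x)$. For $t=T$ this holds by definition.

Let $t<T$. The node has at least one recurrent move. Let $u$ be the decision of any such move, and put $y=x+A_tu$. By (a) and the induction hypothesis, eventually $L_{t+1}^j(y)=Q_{t+1}^j(y)$ for all $j$ with $p_t^{ij}>0$. By (b), a cut (7) is later built at $y$, and its value at $(x,u)$ is $R_t^i(x,u)$. At the next occurrence of the move, Lemma 3.2 gives

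$$
Q_t^i(x)\le c_t(i)u+R_t^i(x,u)\le c_t(i)u+\phi_t^i(x,u)=V_t^i(x)\le Q_t^i(x).\tag{8}
$$

So equality holds throughout. Lemma 4.2 with $q=Q_t^i(x)$, together with $L\le Q$, completes the induction.

The case $t=0$ gives statement 1. By (8), every recurrent move attains the minimum in (2). Only recurrent moves occur after some iteration, which gives statement 2. Once every recurrent node has been visited again, the policy of statement 3 uses a recurrent move at each of them. It starts at a recurrent node and, by (a), reaches only recurrent nodes. It is therefore well defined and optimal. $\square$

In particular, if an iteration limit is imposed, the probability that the output is exact tends to $1$ as the limit grows.

**Remark 5.2.** The same tools recover the assertion in [4, Section 6.1.3] that cutting alone yields an integer solution when (4) has a unique minimizer. Use deepest cuts in every round, with $N=\infty$, and suppose that a call never ends. The values of $\phi_t^i$ on $Z_t$ do not change during the call. By Lemma 4.1, two rounds produce deepest cuts with the same support $S$. With $\ell$ from the first, and $\hat z$ and $\mu$ from the second,

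$$
V_t^i(x)\ge L_t^i(x)\ge c_t(i)\hat u+\ell(\hat z)=\sum_{z=(x,u)\in S}\mu_z\big(c_t(i)u+\phi_t^i(z)\big)\ge V_t^i(x).
$$

Every point of $S$ thus minimizes (4). By uniqueness $S=\{\hat z\}$, so the call would have returned in step 2, a contradiction.

**Remark 5.3.** SDDiP, applied to (1), solves (4) in the forward pass and takes $h^j\le V_{t+1}^j$ on $X_{t+1}$ with equality at $y$, where $V_T^j=g(j,\cdot)$. For that method one replaces $L$ by $V$, and Section 4 is not needed. The validity check of Lemma 3.2 and the proof of Theorem 5.1 are then the entire convergence proof, with no finiteness or tie-breaking assumption.

## 6 Limitations of the printed algorithm

The following deterministic instances all satisfy Assumption 1.1.

**Example 6.1** (an integer decision need not be admissible). Take $T=2$, $m=n=1$, $\mathfrak U_0=[0,1]$, $\mathfrak U_1=[-1,0]$, $A_0=1$, $A_1=2$ and $\mathfrak X_T=\{0\}$. Let $c_0=-1$, and let $c_1$, $g$ and the initial optimality cuts be zero. Only the zero trajectory is admissible. Problem (3) at $t=0$ returns $\hat u=1$, with continuation $u_1=-1/2$. A test of integrality alone accepts this decision, and the forward pass cannot be completed.

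**Example 6.2** (cutting off every fractional solution is not enough). Take $T=m=n=1$, $\mathfrak U_0=\mathfrak X_T=[0,1]$, $A_0=1$, $c_0=0$ and $g(y)=|2y-1|$, represented exactly by the initial cuts. Then $v^*=1$. The constant cuts $\ell_k=\frac12-2^{-k-1}$, $k\ge1$, are valid. Each strictly exceeds the current $\phi$ at every minimizer of (3), and all these minimizers are fractional. Nevertheless, the lower bound stays below $1/2$.

**Example 6.3** (cuts must be allowed to depend on the decision). The maximum in (6) ranges over the general form (24) of [4]. The narrower form (39) of [4], which involves only the next state, does not suffice. Take $T=1$,

$$
\mathfrak U_0=\operatorname{conv}\{(0,0,0),(1,1,0),(1,0,1),(0,1,1)\},
$$

$A_0u=(u^1,u^2)$, $\mathfrak X_T=[0,1]^2$, $c_0u=u^3$ and $g(y)=|y^1+y^2-1|$. Each integer decision costs $1$. A valid cut that depends only on $y=A_0u$ is nonpositive at $(1,0)$ and $(0,1)$, and hence at $(\frac12,\frac12)$. With such cuts, the point $(\frac12,\frac12,0)$ of the integer hull keeps the lower bound at or below $0$.

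## 7 Conclusion

For binary states, the algorithm of [4], as specified in Section 3, almost surely reaches the optimal value and an optimal policy in finitely many iterations. This holds for every norm in the Fenchel cuts, every choice of primal and dual solutions, and even with one cutting round per visit. The proof gives no rate of convergence and no stopping test. It uses the binary hypothesis only to ensure that no point of $X_t$ is a convex combination of the others, so it applies whenever the sets $X_t$ have this property.

## References

[1] A.G. Barto, S.J. Bradtke, and S.P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72:81–138, 1995.

[2] E.A. Boyd. Fenchel cutting planes for integer programs. *Oper. Res.*, 42(1):53–64, 1994.

[3] E.A. Boyd. On the convergence of Fenchel cutting planes in mixed-integer programming. *SIAM J. Optim.*, 5(2):421–435, 1995.

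[4] Z. Cen. Solving multi-stage stochastic mixed integer linear programs by the dual dynamic programming approach. Research Report 7868, Inria, 2012.

[5] D. Gade, S. Küçükyavuz, and S. Sen. Decomposition algorithms with parametric Gomory cuts for two-stage stochastic integer programs. *Math. Program.*, 144:39–64, 2014.

[6] G. Laporte and F.V. Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. *Oper. Res. Lett.*, 13(3):133–142, 1993.

[7] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[8] D.G. Luenberger. *Optimization by Vector Space Methods*. Wiley, New York, 1969.

[9] L. Ntaimo. Fenchel decomposition for stochastic mixed-integer programming. *J. Global Optim.*, 55:141–163, 2013.

[10] M.V.F. Pereira and L.M.V.G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.*, 52:359–375, 1991.

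[11] A.B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. *Oper. Res. Lett.*, 36(4):450–455, 2008.

[12] J. Qu, Y. Yan, and Y.-H. Kuo. Lattice-cut decomposition for multistage stochastic integer programs. arXiv:2611.40531, 2026.

[13] S. Sen and J.L. Higle. The $C^3$ theorem and a $D^2$ algorithm for large scale stochastic mixed-integer programming: set convexification. *Math. Program.*, 104:1–20, 2005.

[14] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[15] S. Zhang and X.A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.*, 196:935–985, 2022.

[16] J. Zou, S. Ahmed, and X.A. Sun. Stochastic dual dynamic integer programming. *Math. Program.*, 175:461–502, 2019.
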